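# Differentiating Through Byzantine-Robust Training: Exact Breakdown Points for Federated Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A Byzantine-robust solver for the lower level of a federated bilevel problem returns a model $\hat y(x)$ for each upper-level variable $x\in\mathbb R^{d_1}$. Existing guarantees control the values of this map, whereas the upper level depends on its derivatives. We determine how many of $N$ nodes can be Byzantine when both must be robust. For strongly convex lower levels, values and $r$ derivatives can be protected against $B$ nodes if and only if $N>(q+1)B$, where $q$ is the optimal finiteness number of Whitney's extension problem for $C^{r-1,1}(\mathbb R^{d_1})$. We show that ① one derivative lowers the breakdown point from $1/2$ to $1/3$ in every dimension, ② merely keeping the upper-level objective uniformly smooth lowers it to $1/(3\cdot2^{d_1-1})$, and ③ when the nodes differ through $m$ known features, a polynomial-time reweighting protects all derivatives whenever $N>(m+1)B$.

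## 1 Introduction

Robust aggregation lets a server tolerate almost half of its nodes being Byzantine, with an error proportional to the heterogeneity of the good nodes (Karimireddy et al., 2022; Allouah et al., 2023). Maralappanavar & Bharath (2025) apply this idea to bilevel problems. Their algorithm, Rob-FedBOB, solves the lower level by robustly aggregated gradient descent and passes the result to a penalty method.

Running such an inner solver at every $x$ defines a *response* $\hat y(x)$. The upper-level loss actually incurred is $f(x,\hat y(x))$. Robust aggregation keeps $\hat y(x)$ near the true response at each point, but it does not control how the error varies with $x$. That variation matters as soon as one differentiates the solver or takes finite differences of its outputs. This raises the following question.

> Q: *How many Byzantine nodes can be tolerated if the response must be robust at every $x$, and its derivatives must be robust as well?*

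**Challenges:** Either requirement alone can be met with an honest majority. To protect values, the server trusts the nodes that agree best at the given $x$. To protect derivatives, it trusts one fixed set of nodes. The first choice changes with $x$, so meeting both requirements means joining the responses of different sets of nodes into one smooth map. A lower bound must exclude every way of doing this, including nonlocal smoothing.

**Contribution:**

① We find the exact breakdown point for every order $r\ge1$ and every dimension, in terms of the finiteness number $q$ (Theorem 1). For $r=1$ the optimal robustness coefficient is $\Theta(B/(N-3B))$, independently of dimension.

② We show that dropping accuracy of the derivatives, and asking only that they be bounded, changes the condition from $N>(q+1)B$ to $N>qB$ (Theorem 2).

③ For models with $m$ features, the exact condition is $N>(\min\{m,q\}+1)B$. We give a single set of node weights that is robust for all linear combinations of $m$ reported vectors, with the best possible coefficient $mB/(N-(m+1)B)$ (Theorem 3).

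| Requirement in addition to robust values | Possible exactly when |
|---|---|
| Bounded first derivative | $N>2B$ |
| Robust first derivative | $N>3B$ |
| $r$ robust derivatives, $d_1=1$ | $N>(r+2)B$ |
| Two bounded derivatives | $N>3\cdot2^{d_1-1}B$ |
| Two robust derivatives | $N>(3\cdot2^{d_1-1}+1)B$ |

### 1.1 Related Work

**Robust Federated Learning:** Our pointwise requirement follows the aggregator definitions of Karimireddy et al. (2022) and Allouah et al. (2023); see also Bareilles et al. (2026). Those definitions concern one collection of vectors at a time. Thresholds governed by Helly numbers are known in Byzantine agreement with convex validity (Mendes & Herlihy, 2013; Vaidya & Garg, 2013; Nowak & Rybicki, 2019). Chen & Cherapanamjeri (2023) prove a $1/(m+1)$ barrier for affine-equivariant mean estimation in $\mathbb R^m$. They construct a median by Helly's theorem, with trimming fraction $1/(3m)$. We use their device of averaging over an intersection of large sets, and a simplex example like theirs. For the deterministic version of that problem, Theorem 3 gives the exact constant up to breakdown, allows matrix reports, and provides an efficient algorithm.

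**Federated Bilevel Optimization:** Abbas et al. (2024), Maralappanavar & Bharath (2025) and Li et al. (2026) give algorithms that reach approximate stationarity under attack. Their update directions need not be derivatives of any response map, so our lower bounds do not contradict their guarantees.

**Smooth Extension:** Finiteness principles are due to Whitney (1934), Shvartsman (1987), Brudnyi & Shvartsman (2001) and Fefferman (2005). For interpolation with error bars, Shvartsman (2008) shows that $2^{\binom{d_1+r-1}{d_1}}$ test points suffice; see also Bierstone & Milman (2007). An exact threshold needs the optimal number. Lemma 2 shows that error bars do not increase it.

## 2 Problem Statement

Let $1\le B<N$. A *quorum* is a set of $G=N-B$ nodes. Node $k$ has a lower-level objective $g_k:\mathbb R^{d_1}\times\mathbb R^{d_2}\to\mathbb R$, and we write $A_k=\nabla_yg_k$. A nonempty set $\mathcal H$ used as a subscript denotes an average over $\mathcal H$, except that
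$$y_{\mathcal H}(x):=\arg\min_y g_{\mathcal H}(x,y).$$
If the good nodes form the quorum $\mathcal G$ and have average upper-level objective $f$, the bilevel problem is to minimize $F(x)=f(x,y_{\mathcal G}(x))$.

A *rule* maps the reports $(g_1,\dots,g_N)$ to a function $\hat y:\mathbb R^{d_1}\to\mathbb R^{d_2}$. It sees entire objectives. Impossibility results therefore cover every interactive protocol, since a Byzantine node can follow the protocol with an objective of its choice.

### 2.1 Preliminaries

Derivatives are measured in operator norm. Fix $0<\mu<L$ and $Y>0$, and let $\Omega=\mathbb R^{d_1}\times\{\|y\|\le Y\}$.

**Assumption 1($s$).** *Each $g_k(x,\cdot)$ is $\mu$-strongly convex and $L$-smooth. The map $A_k$ is $C^s$, satisfies $\|A_k(x,0)\|\le\mu Y$ for all $x$, and satisfies $\|D^jA_k\|\le L$ on $\Omega$ for $1\le j\le s$.*

Data hyper-cleaning with a linear model, cross-entropy loss and a ridge term satisfies this for every $s$, with suitable constants. A report outside the class exposes its sender and can be overwritten by any report inside it. We thus assume that all $N$ reports belong to the class.

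For a quorum $\mathcal G$ and a fixed order $r\ge1$, define the local and the uniform heterogeneity by
$$\sigma_{\mathcal G}(x)^2=\frac1G\sum_{k\in\mathcal G}\|A_k(x,y_{\mathcal G}(x))\|^2,\qquad
\Delta_{\mathcal G}^2=\max_{0\le j\le r}\sup_\Omega\frac1G\sum_{k\in\mathcal G}\|D^jA_k-D^jA_{\mathcal G}\|^2 .$$
The first is at most the constant $\zeta_g^2$ of Maralappanavar & Bharath (2025). The second is its analogue for derivatives.

The norm of $C^{r-1,1}(\mathbb R^{d_1})$ is
$$\|u\|_r=\max\Big\{\max_{j<r}\sup\|D^ju\|,\ \operatorname{Lip}(D^{r-1}u)\Big\}.$$
For real data $\varphi$ on a finite set $E$, put $|\varphi|_E=\inf\{\|u\|_r:u=\varphi\text{ on }E\}$. The *finiteness number* $q=q(r,d_1)$ is the least integer for which some $\gamma\ge1$ satisfies
$$|\varphi|_E\le\gamma\max_{S\subseteq E,\ |S|\le q}|\varphi|_S\qquad\text{for all finite }E\text{ and all }\varphi.\tag{1}$$
Clearly $q\ge2$. By compactness, allowing infinite $E$ gives the same number. We use two published facts.

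**Fact 1** (Fefferman, 2005; stated as Theorem 1.1 in Shvartsman, 2008). *There are $k_0,C_0$, depending only on $r,d_1$, with the following property. Let $c:\mathbb R^{d_1}\to\mathbb R$ and $\rho:\mathbb R^{d_1}\to[0,\infty)$. Suppose every set $E$ of at most $k_0$ points admits $u_E$ with $\|u_E\|_r\le1$ and $|u_E-c|\le\rho$ on $E$. Then some $u$ has $\|u\|_r\le C_0$ and $|u-c|\le C_0\rho$ everywhere. The same holds for data on any closed subset, so $q<\infty$.*

**Fact 2.** *One has $q(1,d_1)=2$ (Lipschitz extension), $q(r,1)=r+1$ (Whitney, 1934), and $q(2,d_1)=3\cdot2^{d_1-1}$ (Shvartsman, 1987; Brudnyi & Shvartsman, 2001).*

The general value of $q$ is not needed. Unless stated otherwise, $C$ denotes constants depending only on $r,d_1,d_2,\mu,L,Y$. For $N>(m+1)B$, write
$$\kappa_m=\frac{mB}{N-(m+1)B}.$$

## 3 Algorithm Design

**Definition 1.** *A rule is **locally robust** with coefficient $\kappa$ if, for every input and every quorum $\mathcal G$,*
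$$\|\hat y(x)-y_{\mathcal G}(x)\|^2\le\kappa\,\sigma_{\mathcal G}(x)^2\quad\text{for all }x.\tag{2}$$
*It is **robust to order $r$** if also*
$$\|\hat y-y_{\mathcal G}\|_r^2\le\kappa\,\Delta_{\mathcal G}^2.\tag{3}$$

Condition (2) implies *unanimity*: if a quorum shares the same function $g_k(x,\cdot)$ at some $x$, then $\hat y(x)$ is its minimizer. Our impossibility proofs use only this consequence of (2). The inner loop of Rob-FedBOB, run to convergence, is unanimous, because a robust aggregator is exact when the good inputs coincide.

### 3.1 Gluing and Peeling

The first construction rests on the stability of the response when nodes are removed.

> **Lemma 1.** *Let $\mathcal G$ be a quorum and let $\mathcal H\subseteq\mathcal G$ have $|\mathcal H|\ge N-(m+1)B>0$. Under Assumption 1($r$),*
> $$\|y_{\mathcal H}\|_r\le C,\qquad\|y_{\mathcal H}(x)-y_{\mathcal G}(x)\|\le\sqrt{\kappa_m}\,\sigma_{\mathcal G}(x)/\mu.$$
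> *Under Assumption 1($r+1$), also $\|y_{\mathcal H}-y_{\mathcal G}\|_r\le C_1\sqrt{\kappa_m}\,\Delta_{\mathcal G}$, where $C_1=C_1(r,\mu,L)$.*

*Proof:* See Appendix B. □

> **Lemma 2.** *Let $c:\mathbb R^{d_1}\to\mathbb R^{d_2}$, $\rho:\mathbb R^{d_1}\to[0,\infty)$ and $\Lambda\ge0$. Suppose every set $S$ of at most $q$ points admits $u_S$ with $\|u_S\|_r\le\Lambda$ and $\|u_S-c\|\le\rho$ on $S$. Then some $u$ satisfies $\|u\|_r\le C_2\Lambda$ and $\|u-c\|\le C_2\rho$ everywhere. Here $C_2=C_2(r,d_1,d_2)$, and $C_2=7$ works for $r=1$.*

*Proof:* See Appendix C. □

The **gluing rule** picks a quorum $\mathcal G_*$ minimizing $\Delta_{\mathcal G}$ and, for each $x$, a quorum $\mathcal G_x$ minimizing $\sigma_{\mathcal G}(x)$. It applies Lemma 2 with
$$c(x)=y_{\mathcal G_x}(x)-y_{\mathcal G_*}(x),\qquad\rho(x)=\sqrt{\kappa_q}\,\sigma_{\mathcal G_x}(x)/\mu,\qquad\Lambda=C_1\sqrt{\kappa_q}\,\Delta_{\mathcal G_*},\tag{4}$$
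and returns $\hat y=y_{\mathcal G_*}+u$.

The second construction applies to an *$m$-feature model*, in which
$$A_k=A_0+M_k\Phi .$$
The smooth maps $A_0$ and $\Phi:\mathbb R^{d_1+d_2}\to\mathbb R^m$ are known, and node $k$ reports $M_k\in\mathbb R^{d_2\times m}$. For example, least squares with a shared learnable regularizer has $m=d_2+1$, whatever the value of $d_1$.

> **Lemma 3.** *Let $S$ be a nonempty set of nodes and $\varepsilon\in[0,1]$. There is a probability vector $\pi$ on $S$ such that, for all $a\in\mathbb R^m$ and $b\in\mathbb R^{d_2}$,*
> $$\max_{k\in S}\|M_ka-b\|^2\le(m+1+\varepsilon)\sum_{k\in S}\pi_k\|M_ka-b\|^2.$$
> *For $\varepsilon>0$, it can be found in $\operatorname{poly}(N,m,d_2,1/\varepsilon)$ arithmetic operations.*

*Proof:* See Appendix D. □

This lemma adapts the optimal-design argument of Kiefer & Wolfowitz (1960) and the iteration of Khachiyan (1996). Algorithm 1 uses it in a fractional form of ellipsoidal trimming (Titterington, 1978).

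---
**Algorithm 1** Peeling

1. Set $n=m+1+\varepsilon$, $t=0$, and $w_k=1$ for all $k$. Require $N>nB$.
2. While $t<B$:
   - compute $\pi$ from Lemma 3 for $S=\{k:w_k>0\}$;
   - set $h=\min\{B-t,\ \min_{\pi_k>0}w_k/(n\pi_k)\}$;
   - update $w\leftarrow w-hn\pi$ and $t\leftarrow t+h$.
3. Set $\hat w=w/(N-nB)$. Return $\hat M=\sum_k\hat w_kM_k$ and $\hat y(x)=\arg\min_y\sum_k\hat w_kg_k(x,y)$.
---

### 3.2 Robustness Analysis

> **Theorem 1.** *Under Assumption 1($r+1$), a rule that is robust to order $r$ with a finite coefficient exists if and only if*
> $$N>(q(r,d_1)+1)B.$$
> *In that case the gluing rule has coefficient at most $C\kappa_q$, and every such rule has coefficient at least $\kappa_2/L^2$. For $r=1$, the constant $C$ depends only on $\mu$ and $L$.*

*Proof:* See Appendix F. □

For $r=1$ the bounds match up to a constant all the way to breakdown. For any $r$ and $N\ge2(q+1)B$, the optimal coefficient has the familiar order $B/N$. The cost of differentiation appears in the number of attackers tolerated.

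To express the result at the upper level, suppose $\|\nabla_yf\|\le l_f$ and $\nabla f$ is $L_f$-Lipschitz in $y$. Let $\hat F(x)=f(x,\hat y(x))$. Smoothness and (2) bound the constraint violation:
$$g_{\mathcal G}(x,\hat y(x))-\min_yg_{\mathcal G}(x,y)\le\tfrac L2\kappa\,\sigma_{\mathcal G}(x)^2 .$$
The chain rule, (3) and $\|Dy_{\mathcal G}\|\le L/\mu$ give
$$\|\nabla\hat F-\nabla F\|\le\big(l_f+L_f(1+L/\mu)\big)\sqrt\kappa\,\Delta_{\mathcal G}.$$
This holds almost everywhere for $r=1$ and everywhere for $r\ge2$.

One could settle for a response that is smooth, without asking that its derivatives be accurate. This saves only $B$ nodes.

> **Theorem 2.** *Under Assumption 1($r$), a locally robust rule with $\|\hat y\|_r$ bounded uniformly over all inputs exists if and only if $N>q(r,d_1)B$. In that case one can achieve $\|\hat y\|_r\le C$ with coefficient $C\kappa_{q-1}$.*

*Proof:* See Appendix G. □

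The case $r=2$ is the usual Lipschitz-Hessian setting, in which analyses of bilevel algorithms begin by showing that $\nabla F$ is Lipschitz. For $N\le3\cdot2^{d_1-1}B$, no locally robust rule gives a uniform Lipschitz bound for $\nabla\hat F$. This is so even when $f(x,y)=y_1$ and no node actually lies.

> **Theorem 3.** *Consider $m$-feature models.*
>
> *(a) If $N>(m+1)B$, Algorithm 1 with $\varepsilon=0$ satisfies, for every quorum $\mathcal G$ and every $a\in\mathbb R^m$,*
> $$\|(\hat M-M_{\mathcal G})a\|^2\le\frac{\kappa_m}G\sum_{k\in\mathcal G}\|(M_k-M_{\mathcal G})a\|^2.\tag{5}$$
> *This holds for arbitrary matrices $M_k$, and no aggregator achieves a smaller coefficient. For $\eta\in(0,1]$, weights achieving $(1+\eta)\kappa_m$ can be computed in $\operatorname{poly}(N,m,d_2,1/\eta)$ arithmetic operations.*
>
> *(b) The resulting response is robust to every order $r$ for which Assumption 1($r+1$) holds, with coefficient $C(r,\mu,L)\kappa_m$.*
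>
> *(c) Under Assumption 1($r+1$), robustness to order $r$, with a coefficient uniform over $m$-feature models, is possible if and only if $N>(\min\{m,q\}+1)B$.*

*Proof:* See Appendix H. □

Part (a) also applies within a round of Rob-FedBOB. Let the two columns of $M_k$ be the upper-level gradient and the penalty-term gradient of node $k$, and take $a=(1,\lambda)$. One set of weights is then robust for every penalty parameter $\lambda$, with coefficient $2B/(N-3B)$.

**Remark:** The hard instances are strongly convex with bounded gradient heterogeneity, so the lower bounds also apply under the Polyak–Łojasiewicz (PL) condition. They hold for randomized rules with mean-square guarantees, because unanimity then holds almost surely at each of the finitely many test points. The upper bounds use strong convexity. We do not treat the set-valued responses that PL allows.

**Complexity:** The gluing rule compares all quorums and uses entire objectives. It establishes what is possible, and we make no efficiency claim for it. Algorithm 1 needs one round of communication and at most $N$ calls to Lemma 3.

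### 3.3 Proof Sketch of Theorem 1

Any $q$ points involve $q$ quorums $\mathcal G_x$, and the derivative requirement adds $\mathcal G_*$. When $N>(q+1)B$, these quorums intersect. The response of their intersection meets all $q+1$ requirements, and Lemma 2 turns these partial solutions into a global one.

The converse starts from data showing that $q$ cannot be reduced.

> **Lemma 4.** *For every $K$ there are a set $E=\{x_1,\dots,x_q\}$, data $\varphi$ with $|\varphi|_E>K$, and smooth functions $u_0,\dots,u_q$ with bounded derivatives of every order, such that $u_0=\varphi$ on $E$ and, for $i\ge1$,*
> $$u_i=\varphi\text{ on }E\setminus\{x_i\},\qquad\|u_i\|_r\le1.$$

*Proof:* See Appendix E. □

We give these functions, as responses, to $q+1$ groups of nodes. At most one group dissents at each $x_i$, so unanimity forces the server to interpolate $\varphi$. Its response then has large norm, although the group holding $u_0$ may be the Byzantine one.

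## 4 Examples

We illustrate the thresholds analytically. Take $B=1$, $f=y$ and $g_k=\frac12(y-u_k(x))^2$, and let $h>0$ be small.

**One derivative:** Let $u_1=0$ and $u_2=1$, and let $u_3$ rise from $0$ at $x=0$ to $1$ at $x=h$. Unanimity forces $\hat y(0)=0$ and $\hat y(h)=1$. If node 3 is Byzantine, the true hypergradient is zero, while $\hat F$ has a difference quotient of $1/h$.

**Two derivatives on a line:** Near the origin, take the responses $-x$, $x$ and $h$. Then $\hat y(0)=0$ and $\hat y(\pm h)=h$, so $\operatorname{Lip}(\hat y')\ge2/h$. A fourth, Byzantine node reporting $x^2/h$ leaves the same values forced.

**Two derivatives in the plane:** Let $T=\{(0,0),(h^2,h^3),(2h^2,0)\}$. Prescribe the value $0$ on $T$, and the second coordinate on $T+(h,0)$. Each triangle determines a vertical slope. These slopes differ by one, so every interpolant has norm at least of order $1/h$. Deleting any point frees one slope and permits an interpolant of bounded norm. These are the six points behind $q(2,2)=6$.

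**Effect of $B$:** The experiments of Maralappanavar & Bharath (2025) use $N=16$ and $B\in\{3,6\}$. Over the class of Assumption 1, first-order robustness is possible for $B=3$ and impossible for $B=6$. Uniform smoothness is impossible for both values once $d_1\ge2$.

## 5 Conclusion

An honest majority suffices to solve each lower-level problem robustly, but not to make the solutions robustly differentiable in $x$. The exact requirement is given by Whitney's finiteness number. It is dimension-free for one derivative and exponential in the dimension for two. Finite-dimensional structure caps this requirement and permits an efficient algorithm. A communication-efficient rule attaining the $1/3$ threshold for general objectives remains open.

## A Appendix

### A.1 Useful Lemma

For a probability vector $w$, let $A_w=\sum_kw_kA_k$, and let $y_w(x)$ be the zero of $A_w(x,\cdot)$.

> **Lemma 5.** *Under Assumption 1($r$), $\|y_w\|_r\le C$ and*
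> $$\|y_w(x)-y_{\mathcal G}(x)\|\le\|(A_w-A_{\mathcal G})(x,y_{\mathcal G}(x))\|/\mu.$$
> *Under Assumption 1($r+1$), $\|y_w-y_{\mathcal G}\|_r\le C_1(r,\mu,L)\,\delta$, where $\delta=\max_{j\le r}\sup_\Omega\|D^j(A_w-A_{\mathcal G})\|$.*

*Proof:* Assumption 1 is preserved by convex combinations. Strong monotonicity of $A_w(x,\cdot)$ gives the pointwise bound, and also $\|y_w(x)\|\le\|A_w(x,0)\|/\mu\le Y$.

The implicit function theorem gives $Dy_w=-(D_yA_w)^{-1}D_xA_w$. By induction, $D^jy_w$ is a fixed finite sum of compositions of $(D_yA_w)^{-1}$ and derivatives of $A_w$ of orders $1,\dots,j$, all evaluated at $(x,y_w(x))$. Each factor is bounded by $1/\mu$ or $L$, which bounds $\|y_w\|_r$.

Now replace $w$ by the uniform weights on $\mathcal G$. The evaluation point moves by at most $\delta/\mu$ within the convex set $\Omega$. Under Assumption 1($r+1$), each derivative factor therefore changes by at most $\delta(1+L/\mu)$. Each inverse changes by at most $\mu^{-2}$ times this amount. Replacing the factors one at a time proves the last claim. □

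## B Proof of Lemma 1

Let $(v_k)_{k\in\mathcal G}$ be vectors with mean zero in a normed space, and let $\ell$ be a linear functional of norm one. By Cauchy–Schwarz,
$$\ell(v_{\mathcal H})^2=\Big(\sum_{k\in\mathcal G}\Big(\frac{\mathbf 1_{k\in\mathcal H}}{|\mathcal H|}-\frac1G\Big)\ell(v_k)\Big)^2\le\frac{G-|\mathcal H|}{|\mathcal H|}\cdot\frac1G\sum_{k\in\mathcal G}\|v_k\|^2.$$
The first factor on the right is at most $\kappa_m$. Take the supremum over $\ell$, apply the result to $v_k=D^j(A_k-A_{\mathcal G})$ at each point of $\Omega$, and use Lemma 5. □

## C Proof of Lemma 2

If $\Lambda=0$, take $u=0$. Otherwise rescale so that $\Lambda=1$.

**General $r$.** We work coordinatewise, at the cost of a factor $\sqrt{d_2}$. As in Shvartsman (2008), Fact 1 reduces the problem to sets $E$ of at most $k_0$ points. For $a\in\mathbb R^E$ define
$$\|a\|_*=\sup_{\|u\|_r\le1}\sum_xa_xu(x),\qquad P(a)=\|a\|_*+\sum_x|a_x|\rho(x).$$
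Then $P$ is the support function of
$$\mathcal K=\{u|_E+e:\ \|u\|_r\le1,\ |e|\le\rho\},$$
a convex neighborhood of zero in $\mathbb R^E$.

We claim that $\langle a,c\rangle\le\beta_nP(a)$ whenever $a$ has at most $n$ nonzero entries, with $\beta_n$ depending only on $n,q,\gamma$. For $n\le q$, the hypothesis gives this with $\beta_n=1$.

Let the support $E'$ of $a$ have size $n>q$, and let $S$ range over its $J=\binom nq$ subsets of size $q$. By (1),
$$|\langle a,\varphi\rangle|\le\gamma\|a\|_*\max_S|\varphi|_S .$$
Apply Hahn–Banach to the embedding $\varphi\mapsto(\varphi|_S)_S$, with the maximum norm on the product. This gives a decomposition
$$a=\sum_Sa^S,\qquad\operatorname{supp}a^S\subseteq S,\qquad\sum_S\|a^S\|_*\le\gamma\|a\|_*.$$

The pieces may have large entries that cancel, so we use only one of them. Choose $(S,z)$ with $z\in E'$ maximizing $|a^S_z/a_z|$. The maximum is at least $1/J$. Put $a'=(a_z/a^S_z)a^S$. Then
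$$|a'_x|\le|a_x|\text{ for all }x,\qquad a'_z=a_z,\qquad\|a'\|_*\le J\gamma\|a\|_*.$$
Hence $P(a')\le J\gamma P(a)$ and $P(a-a')\le(1+J\gamma)P(a)$. The vector $a'$ has at most $q$ nonzero entries, and $a-a'$ has at most $n-1$. The claim follows with $\beta_n=J\gamma+(1+J\gamma)\beta_{n-1}$.

By separation, $c|_E$ lies in the closure of $\beta_{k_0}\mathcal K$, and hence in $2\beta_{k_0}\mathcal K$. Applying Fact 1 to $c/(2\beta_{k_0})$ finishes this case.

**The constant for $r=1$.** The hypothesis gives
$$\|c(x)\|\le1+\rho(x),\qquad\|c(x)-c(x')\|\le\rho(x)+\rho(x')+\|x-x'\|.$$
Scan a finite set $E$ in increasing order of $\rho$. Keep $x$ if its distance to every previously kept point is at least $\rho(x)$. On the kept points $c$ is $3$-Lipschitz, so Kirszbraun's theorem gives a $3$-Lipschitz extension $u$.

A discarded point $x$ has a kept point $x'$ with $\|x-x'\|<\rho(x)$ and $\rho(x')\le\rho(x)$. Thus $\|u(x)-c(x)\|\le6\rho(x)$. Projecting the values of $u$ onto the unit ball gives $\|u\|_1\le3$ and $\|u-c\|\le7\rho$ on $E$. The set $\{\|u\|_1\le3\}$ is compact under pointwise convergence, so the finite intersection property yields one $u$ for all points. □

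## D Proof of Lemma 3

Directions $a$ on which all $M_k$, $k\in S$, agree can be absorbed into $b$. Restrict to their orthogonal complement, of dimension $m'\le m$. If $m'=0$, any $\pi$ works. Otherwise put
$$M_\pi=\sum_k\pi_kM_k,\qquad Z_k=M_k-M_\pi,\qquad\Sigma(\pi)=\sum_k\pi_kZ_k^\top Z_k.$$
This matrix is positive definite for uniform $\pi$. Direct expansion gives
$$\Sigma((1-t)\pi+te_k)=(1-t)\big(\Sigma(\pi)+tZ_k^\top Z_k\big).\tag{6}$$
Let $\ell_k=\operatorname{tr}(\Sigma(\pi)^{-1}Z_k^\top Z_k)$. At a maximizer of $\det\Sigma$, differentiating (6) at $t=0$ shows that $\ell_k\le m'$ for all $k\in S$.

Whenever $\max_k\ell_k\le m+\varepsilon$, we have $\|Z_ka\|^2\le(m+\varepsilon)a^\top\Sigma a$. The triangle inequality and Cauchy–Schwarz then give
$$\|M_ka-b\|^2\le(m+1+\varepsilon)\big(a^\top\Sigma a+\|M_\pi a-b\|^2\big).$$
The last bracket equals $\sum_j\pi_j\|M_ja-b\|^2$, as required.

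For the algorithm, start from uniform weights. While some $\ell_k>m+\varepsilon$, take the step (6) with $t=\varepsilon/(2(m+1)^2)$. This increases $\log\det\Sigma$ by at least
$$m\log(1-t)+\log(1+t(m+\varepsilon))\ge t\varepsilon-t^2(m+1)^2=\frac{\varepsilon^2}{4(m+1)^2}.$$
Since $\Sigma(\pi)\preceq N\Sigma(\text{uniform})$, the total increase is at most $m\log N$. Hence $O(m^3\varepsilon^{-2}\log N)$ steps suffice. □

## E Proof of Lemma 4

Over $q$-point sets $E$ and nonzero data $\varphi$, the ratio $|\varphi|_E/\max_i|\varphi|_{E\setminus\{x_i\}}$ is unbounded. Otherwise (1) would hold with $q-1$. Choose data for which the denominator is $1/2$ and the numerator exceeds $K$.

For each $i\ge1$, take an interpolant on $E\setminus\{x_i\}$ of norm at most $3/4$. Mollification does not increase its norm, makes every derivative bounded, and changes its values by an arbitrarily small amount. Restore those values using fixed smooth bumps at the points of $E$. For a sufficiently fine mollifier, the correction has norm at most $1/4$. This gives $u_i$. The same bumps give $u_0$. □

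## F Proof of Theorem 1

**Sufficiency.** Let $N>(q+1)B$. For a set $S$ of at most $q$ points, put
$$\mathcal H=\mathcal G_*\cap\bigcap_{x\in S}\mathcal G_x.$$
Then $|\mathcal H|\ge N-(q+1)B>0$. Apply Lemma 1 to $\mathcal H\subseteq\mathcal G_*$ and to each $\mathcal H\subseteq\mathcal G_x$. It shows that $u_S=y_{\mathcal H}-y_{\mathcal G_*}$ satisfies the hypothesis of Lemma 2 for the data (4). The gluing rule is therefore defined, and
$$\|\hat y(x)-y_{\mathcal G_x}(x)\|\le C_2\rho(x),\qquad\|\hat y-y_{\mathcal G_*}\|_r\le C_2\Lambda.$$

Let $\mathcal G$ be any quorum. Compare responses through $\mathcal G\cap\mathcal G_x$ and $\mathcal G\cap\mathcal G_*$, each of which has at least $N-2B$ nodes. Lemma 1 and the minimality of $\mathcal G_x$ and $\mathcal G_*$ give
$$\|y_{\mathcal G_x}(x)-y_{\mathcal G}(x)\|\le2\sqrt{\kappa_1}\,\sigma_{\mathcal G}(x)/\mu,\qquad\|y_{\mathcal G_*}-y_{\mathcal G}\|_r\le2C_1\sqrt{\kappa_1}\,\Delta_{\mathcal G}.\tag{7}$$
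Since $\kappa_1\le\kappa_q$, conditions (2) and (3) hold with
$$\kappa=(C_2+2)^2\max\{\mu^{-2},C_1^2\}\,\kappa_q .$$

**Hard objectives.** Let $\nu=(\mu+L)/2$, and fix $\chi\in C_c^\infty(\mathbb R)$ with $\chi(t)=t$ on $[-1,1]$. For a smooth scalar function $u$, define
$$g^u(x,y)=\frac\nu2\|y\|^2-\nu\,u(x)\chi(y_1).$$
For each $s\ge1$ there is $\epsilon_s\in(0,1)$ such that $\|u\|_s\le\epsilon_s$ implies Assumption 1($s$). The response is then $u(x)e_1$.

Suppose node $k$ holds such an objective $g^{v_k}$. Since $g^u$ is affine in $u$,
$$y_{\mathcal G}=v_{\mathcal G}e_1,\qquad\sigma_{\mathcal G}(x)^2=\frac{\nu^2}G\sum_{k\in\mathcal G}(v_k(x)-v_{\mathcal G}(x))^2,\qquad\Delta_{\mathcal G}\le C\max_{k\in\mathcal G}\|v_k\|_r.\tag{8}$$

**Necessity.** Let $N\le(q+1)B$. Partition the nodes into groups $\mathcal P_0,\dots,\mathcal P_q$ of size at most $B$, allowing empty groups. Take the functions of Lemma 4 and give $g^{\epsilon u_i}$ to group $\mathcal P_i$. Choose $\epsilon>0$ small enough that Assumption 1($r+1$) holds for all of them.

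At $x_i$, all nodes outside $\mathcal P_i$ have the same objective. Unanimity gives $\hat y(x_i)=\epsilon\varphi(x_i)e_1$ for $i=1,\dots,q$. Thus the first coordinate of $\hat y$ has norm greater than $\epsilon K$.

A quorum avoiding $\mathcal P_0$ has $\|y_{\mathcal G}\|_r\le\epsilon$ and $\Delta_{\mathcal G}\le C\epsilon$ by (8). Condition (3) would give $K-1\le C\sqrt\kappa$. As $K$ is arbitrary, no finite $\kappa$ works.

**Lower bound on the coefficient.** Let $N>3B$ and $h>0$. Choose $\psi\in C_c^\infty(\mathbb R^{d_1})$ with $\psi(0)=0$ and $\psi(he_1)=1$. For sufficiently small $\epsilon$, give $g^{\epsilon}$ to $B$ nodes, $g^{\epsilon\psi}$ to another $B$ nodes, and $g^0$ to the rest.

Unanimity gives $\hat y(0)=0$. The quorum that omits the second group has a constant response and $\Delta_{\mathcal G}\le C\epsilon$. By (3), $\|\hat y(he_1)\|\le C\sqrt\kappa\,\epsilon h$.

Now apply (2) at $he_1$ to a quorum containing both groups. With $\theta=2B/(N-B)$, equation (8) yields
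$$\theta-C\sqrt\kappa\,h\le\nu\sqrt{\kappa\,\theta(1-\theta)}.$$
Letting $h\to0$ gives $\kappa\ge\theta/(\nu^2(1-\theta))=\kappa_2/\nu^2\ge\kappa_2/L^2$. □

## G Proof of Theorem 2

Let $N>qB$. Apply Lemma 2 with
$$c(x)=y_{\mathcal G_x}(x),\qquad\rho(x)=\sqrt{\kappa_{q-1}}\,\sigma_{\mathcal G_x}(x)/\mu,\qquad\Lambda=C.$$
For nonempty $S$ with $|S|\le q$, the set $\mathcal H=\bigcap_{x\in S}\mathcal G_x$ has at least $N-qB$ nodes. By Lemma 1, $u_S=y_{\mathcal H}$ meets the hypothesis. Return $\hat y=u$, which has norm at most $C$. The first inequality in (7) needs only Assumption 1($r$), and it gives local robustness with coefficient $C\kappa_{q-1}$.

If $N\le qB$, use the necessity construction of Appendix F with $\mathcal P_0$ empty. Since $\|u_i\|_r\le1$ for $i\ge1$, we may take $\epsilon=\epsilon_r$, independently of $K$. The first coordinate $\hat y_1$ then has norm greater than $\epsilon_rK$, so no uniform bound exists.

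On these instances, (2) bounds $\sup|\hat y_1|$ independently of $K$. A bound on a function and on the Lipschitz constant of its gradient also bounds the gradient, by Taylor's formula. For $r=2$ and $f=y_1$, it follows that $\operatorname{Lip}(\nabla\hat F)$ has no uniform bound. □

## H Proof of Theorem 3

**(a)** The total weight never falls below $W=N-nB>0$. Every iteration except possibly the last reduces some weight to zero, so there are at most $N$ iterations.

Fix $a,b$ and put $Q_k=\|M_ka-b\|^2$. We first show that the final weights satisfy
$$\sum_kw_kQ_k\le\sum_{k\in\mathcal G}Q_k\quad\text{for every quorum }\mathcal G.\tag{9}$$
Let $\theta$ be the largest $Q_k$ among nodes of positive final weight. In each iteration, $Q^*=\max_{k\in S}Q_k\ge\theta$. If $\theta>0$, Lemma 3 gives
$$n\sum_k\pi_k\min\{Q_k,\theta\}\ge\frac\theta{Q^*}\,n\sum_k\pi_kQ_k\ge\theta.$$
The left side is trivially at least $\theta$ when $\theta=0$. Multiplying by the step lengths $h$ and summing,
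$$\sum_k(1-w_k)\min\{Q_k,\theta\}\ge B\theta.$$
Every node with $Q_k>\theta$ has $w_k=0$. Therefore
$$\sum_k(1-w_k)Q_k\ge B\theta+\sum_k(Q_k-\theta)_+\ge\sum_{k\notin\mathcal G}Q_k,$$
which is (9).

Let $e=(\hat M-M_{\mathcal G})a$ and $V=G^{-1}\sum_{k\in\mathcal G}\|(M_k-M_{\mathcal G})a\|^2$. Take $b=M_{\mathcal G}a-\tau e$ in (9) and apply Jensen's inequality on the left:
$$W(1+\tau)^2\|e\|^2\le GV+G\tau^2\|e\|^2.$$
The choice $\tau=W/(G-W)$ gives
$$\|e\|^2\le\frac{G-W}{W}\,V=\frac{(m+\varepsilon)B}{N-(m+1+\varepsilon)B}\,V.$$
For $\varepsilon=0$ this is (5). Since $N-(m+1)B\ge1$, the choice $\varepsilon=\eta/(4B)$ gives a coefficient of at most $(1+\eta)\kappa_m$. Lemma 3 gives the running time.

For optimality, let $m$ groups of $B$ nodes report $e_1e_1^\top,\dots,e_1e_m^\top$, respectively, and let the rest report zero. Taking $a=e_i$ and omitting group $i$ forces $\hat Me_i=0$, so $\hat M=0$. Now take $a=(1,\dots,1)$ and a quorum containing all $m$ groups. With $p=mB/G$, the squared error is $p^2$ and the variance is $p(1-p)$. Their ratio is $\kappa_m$.

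**(b)** Apply (5) with $a=\Phi(x,y_{\mathcal G}(x))$, and with $a=D^j\Phi(x,y)[v_1,\dots,v_j]$ for unit vectors $v_i$. This gives
$$\|(A_{\hat w}-A_{\mathcal G})(x,y_{\mathcal G}(x))\|\le\sqrt{\kappa_m}\,\sigma_{\mathcal G}(x),\qquad\max_{j\le r}\sup_\Omega\|D^j(A_{\hat w}-A_{\mathcal G})\|\le\sqrt{\kappa_m}\,\Delta_{\mathcal G}.$$
Lemma 5 yields (2) and (3).

**(c)** Sufficiency follows from (b) or from Theorem 1. For necessity, let $m_0=\min\{m,q\}$ and $N\le(m_0+1)B$. Run the necessity argument of Appendix F with all nodes placed in $\mathcal P_0,\dots,\mathcal P_{m_0}$. This instance is an $m$-feature model. Indeed, take
$$A_0=\nabla_yg^{\epsilon u_0},\qquad\Phi_i(x,y)=-\nu\epsilon\,(u_i-u_0)(x)\,\chi'(y_1)\quad(1\le i\le m_0),$$
and set any remaining features to zero. Then $M_k=e_1e_i^\top$ on $\mathcal P_i$ for $i\ge1$, and $M_k=0$ on $\mathcal P_0$. □
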